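# Sharp Step-Size Thresholds for Nesterov's Method on Zero-Norm Composite Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the step sizes for which Nesterov's accelerated proximal gradient method, run with no restart, monitor or line search, is safe on zero-norm composite problems. Let the loss be convex with an $L$-Lipschitz gradient. Let the variable be nonnegative and subject to a zero-norm penalty, a zero-norm constraint, or any other monotone function of its support. For step sizes below $1/(3L)$, we construct a potential that decreases for every momentum sequence in $[0,1]$, including that of FISTA. It yields a global stationarity bound, finite support identification for the penalized problem, and linear convergence under conditions on the coordinate restrictions of the loss. The constant $1/3$ is exact: for every larger step size, FISTA fails to converge for some strongly convex loss. For the zero-norm penalty without the sign constraint, the largest safe step size for a constant momentum $\beta$ has exact order $(1-\beta)^3/L$ as $\beta\to1$.

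**Keywords:** accelerated proximal gradient method · zero-norm · KL property of exponent $1/2$ · step-size threshold

**Mathematics Subject Classification:** 90C26 · 65K05 · 49J52

## 1 Introduction

The basic solver for problems with a zero-norm penalty or constraint is the proximal gradient method (PGM), known in this setting as iterative hard thresholding [2]. It decreases the objective at every step, so the convergence theory based on the Kurdyka-Łojasiewicz (KL) property applies to it [3]. Wu, Pan and Bi [1] showed that a zero-norm composite function inherits the KL exponent $1/2$ from its restrictions to coordinate subspaces, which gives linear convergence of PGM. They also ran Nesterov's accelerated proximal gradient method (APG) [4, 5] on nonnegative zero-norm regularized logistic regression. It converged linearly, and much faster than PGM. The KL property alone does not explain this. It gives a rate only after a decreasing potential has been found, and the usual potentials for APG with momentum near $1$ require a convex nonsmooth term, as in [5, 8].

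Earlier work deals with this difficulty in three ways. The first keeps the momentum small [6, 7]. The second changes the method, by monitoring the objective or adapting the extrapolation to the iterates [9, 10, 11]. The third assumes a restricted isometry property and limits the momentum accordingly [12]. For convex problems the unmodified method is now well understood. The iterates of FISTA converge [14, 15], and under strong convexity every constant momentum in $(0,1)$ gives a linear rate [13]. We know of no published counterpart for a zero-norm model with a general convex loss. This paper provides one and finds the step size at which it breaks down.

## 2 Model and Main Contribution

Let $f:\mathbb R^p\to\mathbb R$ have an $L$-Lipschitz gradient, and consider
$$\min_{x\in\mathbb R^p}\ \Theta(x):=f(x)+h(x).\tag{1}$$
Given a step size $\tau>0$, momenta $\beta_k\in[0,1]$ and $x^{-1}=x^0\in\operatorname{dom}h$, APG computes
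$$y^k=x^{k-1}+\beta_k(x^{k-1}-x^{k-2}),\qquad z^k=y^k-\tau\nabla f(y^k),\qquad x^k\in\operatorname{prox}_{\tau h}(z^k)\tag{2}$$
for $k\ge1$. Here $\operatorname{prox}_{\tau h}(z)$ is the set of minimizers of $\tau h+\frac12\|\cdot-z\|^2$, and any selection is allowed. FISTA is the choice $\beta_{k+1}=(t_k-1)/t_{k+1}$ with $t_1=1$ and $t_{k+1}=\frac12\big(1+\sqrt{1+4t_k^2}\big)$.

Our main class of regularizers is
$$h(x)=\omega(\operatorname{supp}x)+\delta_{\mathbb R^p_+}(x),\tag{3}$$
where $\delta$ denotes an indicator function, and the set function $\omega$ takes values in $[0,\infty]$, vanishes at $\emptyset$ and is nondecreasing under inclusion. It includes the two nonnegative models of [1, Remark 4.1]:

- the **regularized model**, $\omega(S)=\nu|S|$ with $\nu>0$;
- the **constrained model**, $\omega(S)=0$ for $|S|\le\kappa$ and $\omega(S)=\infty$ otherwise.

It also includes row, column, overlapping group and tree sparsity of nonnegative variables.

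The main contribution is that the step-size threshold of APG for this class is exactly $1/(3L)$.

For convex $f$ and $\tau<1/(3L)$, the stationarity residuals are square summable for every momentum sequence. In the regularized model the support changes finitely often, with a bound that does not involve the dimension, and bounded FISTA iterates converge to a local minimizer (Theorem 4.1). No isometry or strong convexity condition is needed. Theorem 4.2 adds linear rates, which cover the logistic model tested in [1].

For every $\tau>1/(3L)$, and in particular for the standard step $1/L$, FISTA can change support forever on a strongly convex loss. This happens in both the regularized and the constrained model (Theorem 4.3).

We also treat $h=\nu\|\cdot\|_0$ with no sign constraint. There every constant momentum $\beta<1$ is safe when $\tau L\le(1-\beta)^3/100$, even for nonconvex $f$, and the exponent $3$ cannot be lowered (Theorem 5.1).

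The proofs borrow two ideas. Following [16], we view the method as a feedback system and look for a stored energy. Following [18], we turn a symmetric periodic sequence into a counterexample by smooth convex interpolation [17]. The new ingredients are an energy that depends on the history of each coordinate and a periodic orbit on which its decrease is asymptotically tight.

## 3 Notation and Preliminaries

Write $s_+=\max(s,0)$ and $s_-=\max(-s,0)$. For an index set $S$, let $\mathbb R^S$ be the corresponding coordinate subspace, $f_S$ the restriction of $f$ to it, and $\nabla_Sf$ the corresponding part of the gradient. Put $F=\tau f$ and $\ell=\tau L$. Along (2), set
$$g^k=\nabla F(y^k),\qquad v^k=x^k-x^{k-1},\qquad a^k=x^k-y^k=v^k-\beta_kv^{k-1},\qquad S_k=\operatorname{supp}x^k .$$
A coordinate *enters* at step $k$ if it lies in $S_k\setminus S_{k-1}$, and *leaves* if it lies in $S_{k-1}\setminus S_k$. The limiting subdifferential is denoted by $\partial$. The letter $C$ stands for positive constants that may change from line to line.

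### 3.1 Smooth Convex Functions

**Lemma 3.1** ([4, Theorem 2.1.5], [17, Theorem 4]). *If $F$ is convex with an $\ell$-Lipschitz gradient, then any triples $(y_i,g_i,F_i)=(y_i,\nabla F(y_i),F(y_i))$ satisfy*
$$F_j\ge F_i+\langle g_i,y_j-y_i\rangle+\tfrac1{2\ell}\|g_i-g_j\|^2\quad\text{for all }i,j.\tag{4}$$
*Conversely, every finite family of triples satisfying (4) comes from such a function.*

### 3.2 The Proximal Mapping of $h$

**Lemma 3.2.** *Let $h$ be given by (3), let $x\in\operatorname{prox}_{\tau h}(z)$, and put $S=\operatorname{supp}x$. Then $x_i=z_i$ for $i\in S$, and for every index set $T$,*
$$2\tau\big(\omega(S)-\omega(T)\big)\le\sum_{i\in S\setminus T}z_i^2-\sum_{i\in T\setminus S}(z_i)_+^2 .\tag{5}$$

*Proof.* A small change of a positive coordinate does not change $h$, which gives the first claim. For (5), compare $x$ with the vector that has entries $(z_i)_+$ on $T$ and zero elsewhere. Its $h$-value is at most $\omega(T)$. ∎

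In the regularized model the proximal mapping keeps the entries greater than $\sqrt{2\tau\nu}$ and sets the smaller ones to zero, with either choice at equality. For $h=\nu\|\cdot\|_0$ the same rule applies to the moduli of the entries. In the constrained model it keeps the $\kappa$ largest entries of $z_+$.

In all cases $z^k-x^k\in\tau\partial h(x^k)$, and this vector vanishes on $S_k$. Hence $\nabla F(x^k)-\nabla F(y^k)-a^k$ belongs to $\tau\partial\Theta(x^k)$ and agrees with $\nabla F(x^k)$ on $S_k$. Therefore
$$\max\big\{\operatorname{dist}(0,\partial\Theta(x^k)),\ \|\nabla_{S_k}f(x^k)\|\big\}\le\frac{1+\ell}{\tau}\|a^k\|.\tag{6}$$

**Remark 3.1.** The proximal mapping has a closed graph [19, Theorem 1.25]. So if $a^k\to0$, every cluster point $\bar x$ of $\{x^k\}$ satisfies $\bar x\in\operatorname{prox}_{\tau h}(\bar x-\tau\nabla f(\bar x))$. It is then a fixed point of PGM and a critical point of $\Theta$.

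### 3.3 Kurdyka-Łojasiewicz Property

We need this property only for smooth functions.

**Definition 3.1.** A $C^1$ function $\phi$ is a *KL function of exponent $1/2$* if every point $\bar x$ has a neighborhood on which $\phi(x)-\phi(\bar x)\le c\|\nabla\phi(x)\|^2$ for some $c>0$.

## 4 The Step-Size Threshold for Nonnegative Models

In this section $h$ is given by (3), $f$ is convex, and $\Delta:=\Theta(x^0)-\inf\Theta$ is finite.

### 4.1 A Decreasing Potential

At each time $k\ge1$ we give each coordinate $i$ one of three labels.

- It is *inactive* if $x_i^k=0$.
- It is *rising* if $x_i^k>0$, $g_i^k\le0$, and either $k=1$ or it was inactive or rising at time $k-1$.
- It is *mature* otherwise.

If $x_i^k>0$, then $a_i^k=-g_i^k$ by Lemma 3.2. An entering coordinate has $y_i^k\le0$, so
$$0<v_i^k=x_i^k\le a_i^k\qquad(i\in S_k\setminus S_{k-1}),\tag{7}$$
and it is rising. By induction, every rising coordinate has $v_i^k\ge0$.

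With $v=v_i^k$ and $a=a_i^k$, define
$$q_i^k=\begin{cases}\frac13(v^2+a^2)&\text{if $i$ is inactive},\\[2pt] v^2+\frac13(a^2-v^2)_+&\text{if $i$ is rising},\\[2pt] v^2+3a^2&\text{if $i$ is mature}.\end{cases}$$
The potential is
$$\mathcal E_k=2M_k+2\tau\omega(S_k)+\sum_{i=1}^pq_i^k,\qquad M_k=F(y^k)+\langle g^k,a^k\rangle .$$
For each label, $\frac13(v^2+a^2)\le q_i^k\le v^2+3a^2$. Also $F(x^k)-\frac\ell2\|a^k\|^2\le M_k\le F(x^k)$. Hence, for $\ell\le1/3$,
$$2\tau\Theta(x^k)\le\mathcal E_k\le2\tau\Theta(x^k)+\|v^k\|^2+3\|a^k\|^2.\tag{8}$$

**Proposition 4.1.** *If $\ell<1/3$, then for all $k\ge1$,*
$$\mathcal E_{k+1}\le\mathcal E_k-\frac{1-3\ell}{3}\|a^k\|^2-\frac{1-\beta_{k+1}^2}{3}\|v^k\|^2.\tag{9}$$

*Proof.* Unprimed quantities refer to time $k$ and primed ones to time $k+1$. Put $d=g'-g$ and $\eta=1/\ell-3>0$. By (4),
$$F(y')-F(y)\le\langle g',y'-y\rangle-\tfrac1{2\ell}\|d\|^2 .$$
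Since $x'-y=v'+a$, this gives
$$2(M'-M)\le2\langle g',v'\rangle+2\langle d,a\rangle-(3+\eta)\|d\|^2 .$$
By (5), $2\tau(\omega(S')-\omega(S))\le\sum_i\pi_i$. Here $\pi_i=(z_i')^2$ if $i$ enters, $\pi_i=-(z_i')_+^2$ if $i$ leaves, and $\pi_i=0$ otherwise. Thus
$$\mathcal E'-\mathcal E\le\sum_i(R_i-\eta d_i^2),$$
where, dropping the index $i$ from now on,
$$R=J+2da-3d^2-q,\qquad J=2g'v'+\pi+q'.$$
Put $u=\beta_{k+1}v$, so that $y'=x+u$ and $v'=u+a'$. We claim that
$$R\le-\tfrac13(v^2-u^2)-\tfrac13(a+md)^2\quad\text{for some }m\text{ with }|m|\le3.\tag{10}$$

**Case 1: $x=0$.** Here $u\le0$. If $x'=0$, then $v'=0$ and $a'=-u$, so $J=u^2/3$. If $x'>0$, then $z'=v'$ and $a'=-g'=v'-u\ge v'>0$. The coordinate becomes rising, and
$$J=2(u-v')v'+v'^2+v'^2+\tfrac13\big((v'-u)^2-v'^2\big)=\tfrac43uv'+\tfrac13u^2\le\tfrac13u^2 .$$
Since $2da-3d^2-q=-\frac13v^2-\frac13(a-3d)^2$, inequality (10) holds with $m=-3$.

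**Case 2: $x>0$.** Here $a=-g$. Let $\sigma=0$ if the coordinate is rising at time $k$, and $\sigma=3$ otherwise, so that $q\ge v^2+\sigma g^2$. Let $\sigma'=0$ if $\sigma=0$ and $g'\le0$, and $\sigma'=3$ otherwise. Note that $\sigma'=0$ implies $u\ge0\ge g'$. We first show that
$$J\le u^2+(\sigma'-1)g'^2.\tag{11}$$

**Subcase 2.1: $x'>0$.** Then $a'=-g'$ and $v'=u-g'$. If $\sigma'=0$, the coordinate stays rising and $v'\ge a'\ge0$. If $\sigma'=3$, it is mature. In both cases $q'=v'^2+\sigma'g'^2$. As $2g'v'+v'^2=u^2-g'^2$, we get (11) with equality.

**Subcase 2.2: $x'=0$ and $z'\ge0$.** Now $v'=-x$, $a'=-(x+u)$ and $z'=x+u-g'$. Expanding the squares gives
$$\begin{aligned}J&=-2g'x-(x+u-g')^2+\tfrac13\big(x^2+(x+u)^2\big)\\&=u^2+2g'^2-\tfrac13(x+2u)^2-\tfrac13(u-3g')^2 .\end{aligned}$$
This proves (11) when $\sigma'=3$. When $\sigma'=0$, we have $(u-3g')^2\ge9g'^2$, and (11) follows again.

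**Subcase 2.3: $x'=0$ and $z'<0$.** Then $g'>y'=x+u$, which forces $\sigma'=3$. Moreover,
$$J=-2g'x+\tfrac13(x^2+y'^2)\le-2y'x+x^2+y'^2=u^2 .$$

So (11) holds. Since $2da-3d^2=g'^2-(2g'-g)^2$, we obtain
$$R\le-(v^2-u^2)+\big[\sigma'g'^2-\sigma g^2-(2g'-g)^2\big].$$
There are three possibilities for the bracket.

- If $(\sigma,\sigma')=(0,0)$, it equals $-(a-2d)^2$.
- If $(\sigma,\sigma')=(3,3)$, it equals $-(g'-2g)^2=-(a+d)^2$.
- If $(\sigma,\sigma')=(0,3)$, then $g\le0<g'$, and it equals $-g'^2+4gg'-g^2\le-a^2$.

This proves (10). Finally, the Cauchy-Schwarz inequality gives
$$a^2\le\Big(3+\frac{m^2}{\eta}\Big)\Big(\tfrac13(a+md)^2+\eta d^2\Big),\qquad 3+\frac9\eta=\frac{3}{1-3\ell}.$$
Summing over the coordinates yields (9). ∎

### 4.2 Convergence below the Threshold

Call $\omega$ *$\nu$-separated* if $\omega(S)\ge\omega(S\setminus\{i\})+\nu$ whenever $i\in S$. The regularized model has this property.

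**Theorem 4.1.** *Let $\tau<1/(3L)$, and let the momenta $\beta_k\in[0,1]$ be arbitrary.*

*(i) Every cluster point of $\{x^k\}$ is a fixed point of PGM, and*
$$\sum_{k\ge1}\operatorname{dist}(0,\partial\Theta(x^k))^2\le\frac{59\,\Delta}{\tau(1-3\tau L)} .$$
*The values $\Theta(x^k)$ are bounded, so $\{x^k\}$ is bounded if $\Theta$ is level-bounded.*

*(ii) If $\omega$ is $\nu$-separated with $\nu>0$, then coordinates enter at most $17\Delta/(\nu(1-3\tau L))$ times in total. In particular, the support is eventually constant.*

*(iii) Suppose that $\omega$ is as in (ii), the momenta are those of FISTA, and $\{x^k\}$ is bounded. Then $x^k$ converges to a local minimizer $\bar x$ of $\Theta$, and $\Theta(x^k)-\Theta(\bar x)=O(k^{-2})$.*

*Proof.* (i) We have $y^1=x^0$ and $a^1=v^1$. The definition of $x^1$ gives
$$2\langle g^1,a^1\rangle+\|a^1\|^2+2\tau h(x^1)\le2\tau h(x^0).$$
With the descent lemma, this implies $(1-\ell)\|a^1\|^2\le2\tau\Delta$. It also implies
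$$\mathcal E_1\le2\tau\Theta(x^0)+3\|a^1\|^2\le2\tau\inf\Theta+11\tau\Delta .$$
By (8) and (9), we have $2\tau\Theta(x^k)\le\mathcal E_1$ for all $k\ge1$, and
$$(1-3\ell)\sum_{k\ge1}\|a^k\|^2\le33\,\tau\Delta.\tag{12}$$
Now use (6), the bound $(1+\ell)^2\le16/9$, and Remark 3.1.

(ii) Taking $T=S_k\setminus\{i\}$ in (5) gives $(x_i^k)^2\ge2\tau\nu$ for $i\in S_k$. By (7), each entry contributes at least $2\tau\nu$ to the sum in (12). After the last entry the support can only shrink.

(iii) Let $S$ be the final support. For large $k$, (2) is the FISTA iteration for the smooth convex function $f_S$. By (6), every cluster point $\bar x$ minimizes $f_S$. The one-step estimate [5, Lemma 4.1] then says that
$$V_k(\bar x)=2\tau t_k^2\big(f(x^k)-f(\bar x)\big)+\|t_kx^k-(t_k-1)x^{k-1}-\bar x\|^2$$
is eventually nonincreasing. Since $k/2\le t_k\le k$, the rate follows.

To see that the cluster point is unique, we use the argument of [14, 15]. Let $\tilde x$ be another one, and put $c_k=\langle x^k,\bar x-\tilde x\rangle$. As $V_k(\bar x)-V_k(\tilde x)$ converges, so does $b_k:=t_kc_k-(t_k-1)c_{k-1}$. From $c_k=(1-1/t_k)c_{k-1}+b_k/t_k$ and $\sum1/t_k=\infty$, it follows that $c_k$ converges. Hence $\bar x=\tilde x$.

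Finally, $\bar x$ has support $S$ and minimizes $f_S$. Every nearby point with a different support has an $h$-value larger by at least $\nu$. So $\bar x$ is a local minimizer. ∎

For linear rates, let $\mathcal S$ be the family of supports that occur infinitely often. The KL condition in (a) below is Assumption 4.1(iv) of [1], specialized to our setting.

**Theorem 4.2.** *Let $\tau<1/(3L)$ and let $\{x^k\}$ be bounded. Suppose that one of the following holds:*

*(a) $\limsup\beta_k<1$, and $f_S$ is a KL function of exponent $1/2$ for each $S\in\mathcal S$;*

*(b) $f_S$ is strongly convex on bounded sets for each $S\in\mathcal S$, and the momenta in $[0,1]$ are arbitrary.*

*Then $x^k$ converges R-linearly to a critical point of $\Theta$.*

*Proof.* Put $r_k=\mathcal E_k-\lim_j\mathcal E_j$ and $D_k=\|a^k\|^2+(1-\beta_{k+1}^2)\|v^k\|^2$. By (9), $D_k\le C(r_k-r_{k+1})$. We claim that, for large $k$,
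$$\|v^k\|^2\le C(D_{k-1}+D_k+D_{k+1}).\tag{13}$$
This is clear under (a). Under (b), put $I=S_k\cap S_{k-1}$ and let $w$ be the part of $v^k$ outside $I$. A coordinate leaving at step $k$ satisfies
$$a_i^{k+1}=x_i^{k+1}-\beta_{k+1}v_i^k\ge\beta_{k+1}|v_i^k| .$$
Together with (7), this gives $\|w\|^2\le D_k+D_{k+1}$. The projections of $x^k$ and $x^{k-1}$ onto $\mathbb R^I$ lie within $\|w\|$ of these points. By (6), the gradient of $f_I$ at either projection has norm at most $C(\|a^{k-1}\|+\|a^k\|+\|w\|)$. Strong convexity gives a bound of the same form for the distance between the projections, which is $\|v^k-w\|$. This proves (13).

In particular $a^k\to0$ and $v^k\to0$. By (8), $\Theta(x^k)$ converges to $\Theta^*:=\lim_j\mathcal E_j/(2\tau)$. Next, following the restriction argument of [1], we show that for large $k$,
$$\Theta(x^k)-\Theta^*\le C\|a^k\|^2.\tag{14}$$
Otherwise there is a subsequence with $\Theta(x^{k_j})-\Theta^*>j\|a^{k_j}\|^2$. We may assume that it has a fixed support $S$ and a limit $\bar x$. Then $\Theta^*=f(\bar x)+\omega(S)$, so
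$$\Theta(x^{k_j})-\Theta^*=f_S(x^{k_j})-f_S(\bar x).$$
Under either hypothesis $f_S$ is a KL function of exponent $1/2$, and (6) gives a contradiction.

Combining (8), (13) and (14), we get $r_{k+2}\le r_k\le C(r_{k-1}-r_{k+2})$. Hence $r_k$ decays geometrically, and by (13) so does $\|v^k\|$. The limit of $x^k$ is critical by Remark 3.1. ∎

**Example 4.1.** Let $f(x)=\phi(Ax)$, where $\phi$ is the least squares loss or the logistic loss of [1, Example 4.3]. Then $f_S$ is constant along $\ker A_S$ and strongly convex on bounded subsets of its orthogonal complement. It is therefore a KL function of exponent $1/2$. For any $A$, any $h$ of the form (3) and any $\tau<1/(3L)$, bounded APG iterates converge linearly for every constant momentum $\beta<1$. They also converge linearly for FISTA if $A_S$ has independent columns for each $S\in\mathcal S$.

### 4.3 Failure above the Threshold

The counterexample rests on a periodic orbit for momentum $1$, which is constructed in Appendix A.

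**Lemma 4.1.** *Let $\ell_1>1/3$. There are an integer $n$ and $2n$-periodic sequences $X^k,G^k\in\mathbb R^{2n+2}$ with the following properties, where $Y^k=2X^{k-1}-X^{k-2}$.*

*(i) Exactly $n+2$ entries of $Y^k-G^k$ are greater than $1$, and the others are smaller than $1$. Setting the latter to zero gives $X^k$, and $\operatorname{supp}X^k\ne\operatorname{supp}X^{k-1}$.*

*(ii) $\langle G^k,Y^k-Y^j\rangle>\frac1{2\ell_1}\|G^k-G^j\|^2$ whenever $k\not\equiv j\pmod{2n}$.*

**Theorem 4.3.** *Let $\tau>1/(3L)$ and $\nu>0$. There are integers $p,\kappa$ and a number $\beta_0<1$ with the following property. For every momentum sequence with $\liminf\beta_k>\beta_0$, there are a strongly convex $f$ on $\mathbb R^p$ with an $L$-Lipschitz gradient and a starting point $x^{-1}=x^0$ such that*
$$S_k\neq S_{k-1}\quad\text{and}\quad\|x^k-x^{k-1}\|>\sqrt{2\tau\nu}\qquad\text{for all large }k.$$
*The iterates are bounded and uniquely determined, and they are the same in the regularized and the constrained model.*

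*Proof.* After rescaling the variable, we may assume $\sqrt{2\tau\nu}=1$. Fix $\ell_1\in(1/3,\ell)$ and take the sequences of Lemma 4.1. Put $\kappa=n+2$ and $p=2n+3$.

**Step 1: a loss that carries the orbit.** By Lemma 4.1(ii), the triples $(Y^k,G^k,0)$ satisfy (4) with constant $\ell_1$, strictly for distinct residues. Let $\xi$ run over the vertices of a simplex with $0$ in its interior, and consider the triples
$$\Big(Y^k+\xi,\ \ G^k-\mu Y^k,\ \ -\tfrac\mu2\|Y^k\|^2+\langle G^k-\mu Y^k,\xi\rangle\Big).$$
Those with the same $k$ satisfy (4) with equality. The others satisfy it when $\mu>0$ and the simplex are small. We also require $\mu<\min(1,\ell-\ell_1)$.

Lemma 3.1 gives a convex interpolant $F_0$. Its gradient is constant on each translated simplex, because the set where a convex function has a prescribed gradient is convex. Hence $F_1=F_0+\frac\mu2\|\cdot\|^2$ is strongly convex, has an $(\ell_1+\mu)$-Lipschitz gradient, and satisfies
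$$\nabla F_1(y)=G^k+\mu(y-Y^k)\qquad\text{when }\|y-Y^k\|\le r$$
for some $r>0$. Shrink $r$ so that, on these balls, each entry of $y-\nabla F_1(y)$ stays on the same side of $1$.

**Step 2: the orbit is stable.** Run (2) with $\tau f=F_1$ from $x^m=X^m$ and $x^{m+1}=X^{m+1}$, with $\beta_k\ge\beta_0$ for $k>m$. Put $e^k=x^k-X^k$, and let $P_k$ be the projection onto the coordinates in $\operatorname{supp}X^k$. As long as $\|y^k-Y^k\|\le r$, both models give
$$e^k=(1-\mu)P_k(y^k-Y^k),\qquad y^k-Y^k=2e^{k-1}-e^{k-2}-(1-\beta_k)v^{k-1}.$$
The homogeneous part of this recursion is periodic and acts on each coordinate separately. In the orbit of Appendix A, each of the first $2n$ coordinates vanishes for $n\ge2$ consecutive steps per period, which resets its error. The last two coordinates are always positive, and their characteristic roots have modulus $\sqrt{1-\mu}$. So the homogeneous recursion is exponentially stable.

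While the earlier extrapolated points remain in their balls, the velocities are bounded by a constant independent of $m$ and $\beta_0$. The errors, and the next value of $\|y^k-Y^k\|$, are then at most $C(1-\beta_0)$. Fix $\beta_0\in(0,1)$ with $C(1-\beta_0)\le r$. By induction, the iterates stay bounded, have the support of $X^k$, and have positive entries greater than $1$.

**Step 3: starting from rest.** Choose $m\ge1$ such that $\beta_k\ge\beta_0$ for $k>m$. Extend the trajectory of Step 2 by $x^k=0$ for $k<m$, define $y^k$ by (2), and put
$$b^k=y^k-x^k-\nabla F_1(y^k)\qquad(1\le k\le m+1).$$
We add one coordinate that acts as a clock and switches on these extra gradients at the right times. Let $s_{-1}=s_0=1$ and
$$s_k=(1-\mu_1)\big(s_{k-1}+\beta_k(s_{k-1}-s_{k-2})\big).$$
For small $\mu_1\in(0,\mu)$ we have $s_0>s_1>\dots>s_m>0$. Set $c_k=s_k-s_m$ for $k\le m$ and $c_k=0$ for $k>m$. The extrapolated values $\hat c_k=c_{k-1}+\beta_k(c_{k-1}-c_{k-2})$ satisfy
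$$\hat c_1>\dots>\hat c_m>0>\hat c_{m+1},\qquad \hat c_k=0\quad(k\ge m+2).$$
So there is a smooth compactly supported function $B(\xi,\zeta)$ that equals $\langle b^k,\xi\rangle$ near $(0,\hat c_k)$ for $1\le k\le m+1$ and vanishes near $(0,0)$. Define
$$\tau f(x,u)=F_1(x)+\tfrac{\mu_1}2(u+Rs_m)^2+R\,B(x/R,u/R).$$
The last term has Hessian $O(1/R)$. For large $R$, the function $f$ is therefore strongly convex with an $L$-Lipschitz gradient. Since $\{y^k\}$ is bounded, for large $R$ the gradient of the last term at $(y^k,R\hat c_k)$ is $(b^k,0)$ for $k\le m+1$ and zero afterwards.

In the clock coordinate, the gradient step returns $Rc_k>1$ for $k<m$, zero for $k=m$, and a negative number for $k>m$. In the other coordinates it returns $x^k$ for $k\le m+1$ and follows Step 2 afterwards. Hence $(x^k,Rc_k)$ is the trajectory of (2) from $(0,Rc_0)$ in both models. ∎

## 5 The Step-Size Threshold without the Sign Constraint

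Now let $h=\nu\|\cdot\|_0$ and $\beta_k\equiv\beta<1$, and allow any initial pair $(x^{-1},x^0)$. A coordinate can now pass through zero and gain speed when it is thresholded. The next inequality, proved in Appendix B, limits this effect.

**Lemma 5.1.** *Let $\varepsilon=1-\beta\in(0,1]$. Let real sequences satisfy $x_{-1}=x_0=0$, $v_k=x_k-x_{k-1}$ and $z_k=x_{k-1}+\beta v_{k-1}+\varepsilon u_k$. Suppose that for each $k\ge1$, either $x_k=z_k$ and $|z_k|\ge1$, or $x_k=0$ and $|z_k|\le1$. Then for every $K$,*
$$\varepsilon\sum_{k=1}^Kv_k^2\le24\sum_{k=1}^Ku_kv_k+\frac{346}{\varepsilon^3}\sum_{k=2}^K(u_k-u_{k-1})^2+5 .$$

**Theorem 5.1.** *Let $h=\nu\|\cdot\|_0$ and $\beta_k\equiv\beta\in[0,1)$.*

*(i) Let $f$ be bounded below and possibly nonconvex. If $\tau L\le(1-\beta)^3/100$, then $\sum_k\|x^k-x^{k-1}\|^2<\infty$, the support is eventually constant, and every cluster point is a critical point of $\Theta$.*

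*(ii) There are absolute constants $K_0$ and $\bar\beta<1$ with the following property. If $\beta\ge\bar\beta$ and $\tau L\ge K_0(1-\beta)^3$, then for some strongly convex quadratic with an $L$-Lipschitz gradient, (2) has a periodic orbit whose support changes at every step.*

*Proof.* Part (ii) is proved in Appendix C. For (i), rescale so that $\sqrt{2\tau\nu}=1$, and put $Q_K=\sum_{k=1}^K\|v^k\|^2$. Apply Lemma 5.1 to each sequence $0,0,x_i^1,x_i^2,\dots$. Take $u_k=-g_i^k/\varepsilon$ for $k\ge3$, and choose $u_1,u_2$ so that $z_1=x_i^1$ and $z_2=x_i^2$. Summing over $i$ gives, with $C$ independent of $K$,
$$\varepsilon Q_K\le-\frac{24}{\varepsilon}\sum_{k=1}^K\langle g^k,v^k\rangle+\frac{346}{\varepsilon^5}\sum_{k=2}^K\|g^k-g^{k-1}\|^2+C .$$
The Lipschitz condition gives
$$F(x^k)-F(x^{k-1})\le\langle g^k,v^k\rangle+\ell\|v^k\|\|v^{k-1}\|+\tfrac\ell2\|v^k\|^2$$
and $\|g^k-g^{k-1}\|\le\ell(2\|v^{k-1}\|+\|v^{k-2}\|)$. As $F$ is bounded below and $\ell\le\varepsilon^3/100$,
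$$\varepsilon Q_K\le\Big(\frac{36\,\ell}{\varepsilon}+\frac{3114\,\ell^2}{\varepsilon^5}\Big)Q_K+C\le0.7\,\varepsilon Q_K+C .$$
So $Q_K$ is bounded. A change of support at a step $k\ge2$ forces $\|v^k\|\ge1$, so there are finitely many. Since $a^k=v^k-\beta v^{k-1}\to0$, Remark 3.1 applies. ∎

**Remark 5.1.** For convex $f$ bounded below, the cubic restriction can be avoided by writing $x=u-w$ with $u,w\ge0$. The function $f(u-w)$ has a $2L$-Lipschitz gradient. Theorem 4.1 therefore applies to $f(u-w)+\nu\|(u,w)\|_0$ on the orthant for $\tau<1/(6L)$ and arbitrary momenta. By (6), at any cluster point the gradient $\nabla f(u-w)$ vanishes on the support of $u-w$. So $u-w$ is a local minimizer of $f+\nu\|\cdot\|_0$.

## 6 Conclusions

On nonnegative zero-norm composite problems with a convex loss, APG needs no safeguard when $\tau<1/(3L)$, and FISTA can fail for every larger step. The potential behind this result makes the KL analysis of [1] applicable to APG. For the signed penalty, the safe step size has exact order $(1-\beta)^3/L$.

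Three questions are not settled here. We do not decide the endpoint $\tau=1/(3L)$. The loss in Theorem 4.3 is not quadratic, so least squares may admit a larger threshold. Finally, the additional sphere and simplex constraints considered in [1] couple the coordinates and are not covered by our potential.

## Appendices

### A: Proof of Lemma 4.1

The coordinates of $X^k$ will be the time shifts of one scalar orbit, together with two coordinates that rotate slowly. The scalar orbit enters and leaves along the profiles that give equality in the proof of Proposition 4.1. Constants in this appendix do not depend on $n$.

**The scalar orbit.** Let $n\ge4$ and $\varphi(s)=s(1-s)(2-s)$, so that $\varphi'(0)=2$ and $\varphi'(1)=-1$. Define a $2n$-periodic sequence by
$$x_k=n\varphi(k/n)+2^{-k}+2^{k-n}\quad(0\le k<n),\qquad x_k=0\quad(n\le k<2n).$$
Since $n\varphi(k/n)\ge k(n-k)/n$, we have $x_k>1$ for $0\le k<n$. Put $y_k=2x_{k-1}-x_{k-2}$, and define periodically
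$$g_k=\begin{cases}y_k-x_k,&0\le k<n,\\ y_n-1+1/n,&k=n,\\ -1/2,&k=n+1,\\ -(k-n)/n,&n+2\le k<2n.\end{cases}$$
Then $y_k-g_k=x_k$ for $0\le k<n$, and $y_k-g_k<1$ for $n\le k<2n$. As $\varphi$ is cubic,
$$g_k=-\tfrac1n\varphi''\big(\tfrac{k-1}n\big)-2^{-k}-2^{k-n-2}\qquad(2\le k<n).\tag{15}$$
Let $w_k=y_k-3g_k$. With sums taken over one period, put
$$A_j=\sum_kg_k(w_k-w_{k-j})=\sum_kg_k(y_k-y_{k-j})-\tfrac32\sum_k(g_k-g_{k-j})^2 .$$

**Claim 1: $A_j\ge-C|j|$ for all $j\ne0$.** By (15), $\sum_{k=0}^{n+1}|g_k|\le C$. Hence $g$ is bounded and has bounded variation over a period, which gives $\sum_k(g_k-g_{k-j})^2\le C|j|$.

The increments of $y$ are bounded, so the indices $0\le k\le n+1$ contribute at least $-C|j|$ to $\sum_kg_k(y_k-y_{k-j})$. At the other indices, $y_k=0$ and $-1\le g_k\le0$. These contribute at least $-\sum_k(y_k)_-$. The last sum is bounded, because $y_k\ge g_k$ for $0\le k<n$ and $y_n,y_{n+1}$ are bounded.

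**Claim 2: $\lim_{n\to\infty}A_j\ge0$ for each fixed $j$.** Put
$$T_m=\sum_kg_{k+m}(w_k-w_{k-1}).$$
Then $A_j=\sum_{m=0}^{j-1}T_m$ for $j>0$ and $A_j=-\sum_{m=j}^{-1}T_m$ for $j<0$. Fix $m$. Split $T_m$ into the terms within distance $M$ of $0$, those within distance $M$ of $n$, and the rest. Let first $n\to\infty$ and then $M\to\infty$.

By (15), the rest consists of two Riemann sums and an error $O(2^{-M})+O(1/n)$. It tends to
$$-\int_0^1\varphi''(s)\varphi'(s)\,ds-\int_0^13s\,ds=\tfrac32-\tfrac32=0 .$$

Near $0$, the pointwise limits are
$$g_k=-\min(1,2^{-k}),\qquad w_k-w_{k-1}=\begin{cases}0,&k\le0,\\2-3\cdot2^{-k},&k\ge1.\end{cases}$$
These terms contribute $-2^{-m}$ when $m\ge-1$. By monotonicity of this limit of $g$, they contribute at most $-2$ when $m\le-1$.

Near $n$, the pointwise limits are
$$g_{n+k}=\begin{cases}-2^{k-2},&k\le1,\\0,&k\ge2,\end{cases}\qquad w_{n+k}-w_{n+k-1}=\begin{cases}-1+3\cdot2^{k-2},&k\le0,\\-3/2,&k=1,\\0,&k\ge2.\end{cases}$$
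Summing geometric series, these terms contribute $2^m$ when $m\le0$ and $1-2^{-m}$ when $m\ge1$.

Thus $T_0\to0$, and $T_m\to1-2^{1-m}\ge0$ for $m\ge1$. For $m\le-1$ the limit is at most $-3/2$. Claim 2 follows.

**The rotating coordinates.** Put $\theta=3-1/\ell_1>0$, $\gamma=\theta/16$, $\alpha=\pi/n$, $\lambda=4\sin^2(\alpha/2)$ and $\rho=\sqrt{2\gamma}/\lambda$. Identify $\mathbb R^2$ with $\mathbb C$, and let
$$\tilde x_k=(\rho+2)(1+\mathrm i)+\rho e^{\mathrm ik\alpha},\qquad\tilde y_k=2\tilde x_{k-1}-\tilde x_{k-2},\qquad\tilde g_k=\tilde y_k-\tilde x_k=\lambda\rho e^{\mathrm i(k-1)\alpha}.$$
Both coordinates of $\tilde x_k$ exceed $1$. A direct computation gives
$$\begin{aligned}B_j&:=\langle\tilde g_k,\tilde y_k-\tilde y_{k-j}\rangle-\tfrac32|\tilde g_k-\tilde g_{k-j}|^2\\&=\gamma\Big(\frac{\sin^2((j-1)\alpha/2)}{\sin^2(\alpha/2)}-1-8\sin^2(j\alpha/2)\Big).\end{aligned}$$
For fixed $j$, $B_j\to\gamma((j-1)^2-1)\ge-\gamma$. For $|j-1|\le n$, we have $B_j\ge\gamma\big(4(j-1)^2/\pi^2-9\big)$.

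**Assembly.** Define
$$X^k=(x_k,\dots,x_{k+2n-1},\tilde x_k),\qquad G^k=(g_k,\dots,g_{k+2n-1},\tilde g_k).$$
Property (i) holds by construction. For (ii), note that
$$\langle G^k,Y^k-Y^{k-j}\rangle-\tfrac1{2\ell_1}\|G^k-G^{k-j}\|^2=A_j+B_j+\tfrac\theta2\|G^k-G^{k-j}\|^2,$$
and that this quantity does not depend on $k$. It suffices to consider $j\ne0$ with $|j-1|\le n$.

By Claim 1 and the quadratic lower bound on $B_j$, the quantity is positive for $|j|\ge j_0$, with $j_0$ independent of $n$. For each of the finitely many other $j$,
$$\liminf_{n\to\infty}\|G^k-G^{k-j}\|^2\ge\lim_{n\to\infty}(g_0-g_{|j|})^2\ge\tfrac14 .$$
By Claim 2, the quantity then has lower limit at least $-\gamma+\theta/8>0$. So (ii) holds for large $n$. ∎

### B: Proof of Lemma 5.1

A *run* is a maximal interval $[s,s']\subseteq[1,K]$ on which $v_k$ has a constant nonzero sign. Since $x_k$ is strictly monotone on a run, the run contains at most one index $r$ with $x_r=0$. Call such an index a *hit*, and let $H$ be the total number of hits. Put
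$$W_\pm=\sum_{k=1}^K(u_kv_k)_\pm,\qquad U=\varepsilon^{-3}\sum_{k=2}^K(u_k-u_{k-1})^2 .$$
To each run attach
$$V=\sum_{k=s+1}^{\min(s'+1,K)}(u_k-u_{k-1})^2 .$$
These index ranges are disjoint, so the numbers $V/\varepsilon^3$ sum to at most $U$.

**Step 1: estimates on one run.** By symmetry assume $v_k>0$ on the run, so that $v_{s-1}\le0$. At a hit we have $x_{r-1}\le-1\le z_r$. Hence $z_k-x_{k-1}\ge0$ throughout the run, and in particular $u_s\ge0$.

Define $\tilde v_{s-1}=0$ and $\tilde v_k=\beta\tilde v_{k-1}+\varepsilon u_k$. Then $\tilde v_s\le u_s$, and for $k>s$,
$$\tilde v_k-u_k=\beta(\tilde v_{k-1}-u_{k-1})-\beta(u_k-u_{k-1}).$$
It follows that
$$\tilde v_k\le u_k+d_k,\qquad d_k:=\sum_{j=s+1}^k\beta^{k-j}|u_j-u_{j-1}| .$$
The Cauchy-Schwarz and Young inequalities give $d_k^2\le V/\varepsilon$ and $\sum_kd_k^2\le V/\varepsilon^2$.

Let $\chi_k=\beta^{k-r}$ if the run has a hit $r\le k$, and $\chi_k=0$ otherwise. The recursions for $v_k$ and $\tilde v_k$ differ only at a hit, where the term $-z_r\le1$ is added. Also $0\le z_r-x_{r-1}\le\tilde v_r$. Therefore
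$$0<v_k\le u_k+d_k+\chi_k,\qquad u_r\ge-d_r.\tag{16}$$
The first inequality implies $v_k^2\le2u_kv_k+2d_k^2+2\chi_k^2$. Since $\sum_k\chi_k^2\le1/\varepsilon$, summing over all runs gives
$$\varepsilon\sum_{k=1}^Kv_k^2\le2W_++2U+2H.\tag{17}$$

If $u_k<0$, then (16) gives $|u_k|v_k\le d_k^2/4+|u_k|\chi_k$. For $k\ge r$ it also gives
$$(u_k)_-\le\big(\varepsilon^{-1/2}+\sqrt{k-r}\big)\sqrt V .$$
By Jensen's inequality, $\sum_{j\ge0}\beta^j\sqrt j\le\varepsilon^{-3/2}$. Hence $\sum_k(u_k)_-\chi_k\le2\sqrt{V/\varepsilon^3}$. Summing over all runs,
$$W_-\le U+2\sqrt{HU}\le11U+H/10.\tag{18}$$

**Step 2: counting the hits.** We show that
$$H\le5W_++16U+1.\tag{19}$$
The last run accounts for at most one hit. Consider a hit $r$ in any other run, which we again take to be increasing.

**Case 1: $r=s'$.** The next run starts at an index $j$ with $x_{j-1}=0$, $|v_j|\ge1$ and $v_{j-1}v_j\le0$. Then $\varepsilon u_jv_j=v_j^2-\beta v_{j-1}v_j\ge1$. So there are at most $W_+$ hits of this kind.

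**Case 2: $r<s'$.** At most $16U$ runs have $V>\varepsilon^3/16$, so suppose that $V\le\varepsilon^3/16$. Since $v_{r+1}=x_{r+1}\ge1$, (16) gives $u_{r+1}\ge\varepsilon-d_{r+1}\ge3\varepsilon/4$. With $m=\lceil1/\varepsilon\rceil$, it follows that
$$u_k\ge\tfrac34\varepsilon-\sqrt{(m-1)V}\ge\varepsilon/2\qquad\text{for }r<k\le\min(r+m,s'+1).$$
If $s'<r+m$, then $z_{s'+1}>x_{s'}\ge1$, which contradicts the maximality of the run. So $s'\ge r+m$, and $v_k\ge\beta^{k-r-1}$ for $r<k\le r+m$. The run then contributes at least $(1-\beta^m)/2>1/4$ to $W_+$. There are at most $4W_+$ such runs, and (19) follows.

**Step 3: combining the bounds.** Put $W=W_+-W_-$. By (18) and (19), $W_-\le W_+/2+13U+1/10$. Hence $W_+\le2W+26U+1/5$. By (17) and (19),
$$\varepsilon\sum_{k=1}^Kv_k^2\le12W_++34U+2\le24W+346U+5.\qquad∎$$

### C: Proof of Theorem 5.1(ii)

We make no attempt to optimize the constants. Put
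$$T=20,\qquad\gamma=\frac{10}{1+e^T},\qquad K_0=\frac{2T}\gamma .$$
For $\varepsilon=1-\beta$ and a parameter $T'\in[10,20]$, put
$$\mu=K_0\varepsilon^3,\qquad\mu'=\mu T'/T,\qquad N=\big\lceil T/(K_0\varepsilon^2)\big\rceil .$$
All limits below are taken as $\varepsilon\to0$, uniformly in $T'$.

Identify $\mathbb R^N$ with the real sequences satisfying $x_{k+N}=-x_k$. Let $\Pi$ be the orthogonal projection onto the span of $\cos(k\pi/N)$ and $\sin(k\pi/N)$. Take
$$F(x)=\tfrac12\langle x,Qx\rangle,\qquad Q=\mu(I-\Pi)+\mu'\Pi .$$
Then $0\prec Q\preceq\mu I$, and $Q$ commutes with the shift. Let $\delta$ be the sequence with $\delta_0=1$ and $\delta_1=\dots=\delta_{N-1}=0$. We solve
$$x=(I-Q)y+\delta,\qquad y_k=(1+\beta)x_{k-1}-\beta x_{k-2}.\tag{20}$$
It suffices to choose $T'$ so that
$$x_0=0,\qquad x_k>1\quad(1\le k<N).\tag{21}$$
Indeed, hard thresholding at any level strictly between $1$ and $\min_{1\le k<N}x_k$ then maps $(I-Q)y$ to $x$. After rescaling, the shifts of $x$ form the required orbit.

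**Solving (20).** Let $r_1>r_2$ be the roots of $r^2-(1-\mu)((1+\beta)r-\beta)$. They satisfy $1-r_1\sim K_0\varepsilon^2$ and $1-r_2\sim\varepsilon$. With $\zeta=e^{-\mathrm i\pi/N}$, put
$$P(\lambda)=1-(1-\lambda)\big((1+\beta)\zeta-\beta\zeta^2\big).$$
For $0\le k<N$, the solution of (20) is $x_k=\hat x_k$, where
$$\hat x_k=\frac1{r_1-r_2}\Big(\frac{r_1^{k+1}}{1+r_1^N}-\frac{r_2^{k+1}}{1+r_2^N}\Big)+\frac2N\operatorname{Re}\Big[e^{\mathrm ik\pi/N}\Big(\frac1{P(\mu')}-\frac1{P(\mu)}\Big)\Big].$$
The first term is the solution for $Q=\mu I$, obtained by summing the impulse response with alternating signs. The second corrects the two Fourier modes in the range of $\Pi$. The formula gives $\hat x_0+\hat x_N=1$, so the condition $x_0=0$ means $\hat x_N=1$.

We have $N\log r_1\to-T$, $NP(\mu)/\varepsilon\to T+\mathrm i\pi$ and $NP(\mu')/\varepsilon\to T'+\mathrm i\pi$. Hence
$$\varepsilon\hat x_k=\Phi_\varepsilon(k/N)-c_\varepsilon r_2^k,\tag{22}$$
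where $c_\varepsilon\to1$ and $\Phi_\varepsilon$ converges in $C^1[0,1]$ to
$$\Phi(s)=\frac{e^{-Ts}}{1+e^{-T}}+\operatorname{Re}(be^{\mathrm i\pi s}),\qquad b=\frac{2(T-T')}{(T'+\mathrm i\pi)(T+\mathrm i\pi)} .$$
When $b\ne0$, its argument has modulus less than $1/2$. So $|b|\le2\operatorname{Re}b$.

The value $\Phi(1)=(1+e^T)^{-1}-\operatorname{Re}b$ is positive at $T'=20$ and negative at $T'=10$. For small $\varepsilon$, the intermediate value theorem therefore gives a $T'$ with $\hat x_N=1$. For this choice, $\operatorname{Re}b=(1+e^T)^{-1}+o(1)$, and so
$$\Phi_\varepsilon'(s)\le-\frac{T-2\pi}{1+e^T}+o(1)\le-\gamma\qquad(0\le s\le1).\tag{23}$$

**Verifying (21).** We consider three ranges of $k$.

**Case 1: $N/2\le k<N$.** Here $r_2^k$ is exponentially small in $1/\varepsilon$. By (22) and (23),
$$x_k\ge1+\frac\gamma{\varepsilon N}-o(\varepsilon)=1+(2-o(1))\varepsilon>1 .$$

**Case 2: $k\le N/2$ and $r_2^k<\sqrt\varepsilon$.** Since $\Phi_\varepsilon(1)>0$, we have $\varepsilon x_k\ge\gamma/2-o(1)>\varepsilon$.

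**Case 3: $k\ge1$ and $r_2^k\ge\sqrt\varepsilon$.** For $j\le k$, (22) gives
$$x_{j+1}-x_j=(1+o(1))r_2^j-O(\varepsilon)>0 .$$
So it suffices to treat $k=1$. By (22), $\|y\|_\infty=O(1/\varepsilon)$. Since $\|\Pi y\|_\infty\le2\|y\|_\infty$, we get $\|Qy\|_\infty=O(\varepsilon^2)$. Using (20), $x_0=0$ and Case 1,
$$x_1=\beta x_{N-1}-(Qy)_1\ge(1-\varepsilon)\big(1+(2-o(1))\varepsilon\big)-O(\varepsilon^2)>1 .$$

Thus (21) holds for all small $\varepsilon$. ∎
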